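# Sampling ridge-separable models with polylogarithmically many matrix–vector products: A randomly reweighted Langevin algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a ridge-separable potential with $N$ data points in dimension $d$, a step of the Unadjusted Langevin Algorithm (ULA) costs two products with the design matrix. Chen, Pedrotti and Whalley showed that ULA can need $\sqrt d$ steps when $N\asymp d$, even in the weak subspace robust Wasserstein metric. We show that this obstruction can be removed with the same access to the data. For every design matrix and all losses with bounded second derivative, we sample to accuracy $\varepsilon$ in total variation and in Wasserstein-2 distance using $\kappa\,\mathrm{polylog}(Nd\kappa/\varepsilon)$ matrix–vector products, where $\kappa$ is the log-Sobolev condition number. The additional work is nearly linear, and the parallel depth is $\kappa$ times a polylogarithm. No convexity, analyticity, incoherence or randomness of the data is required. The proof writes an arbitrary smooth likelihood as a Gaussian mixture whose precision is heavy-tailed but has a small mean. It then shows that least-squares problems with such independent weights can be solved with polylogarithmically many products.

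## 1 Introduction

Posteriors of Bayesian generalized linear models have the form $\pi\propto e^{-V}$, with a *ridge-separable potential*

$$V(x)=\frac\lambda2|x|^2+\sum_{i=1}^N u_i(\langle a_i,x\rangle),\qquad x\in\mathbb R^d. \tag{1}$$

Let $A\in\mathbb R^{N\times d}$ be the matrix with rows $a_i$. The Unadjusted Langevin Algorithm iterates

$$x^+=x-h\nabla V(x)+\sqrt{2h}\,\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

A step needs one product with $A$, one with $A^\top$, and $N$ scalar evaluations. It therefore runs in parallel, and it exploits any sparsity or fast transform available for $A$. This paper asks how many such products are needed to sample from $\pi$.

**The bell-shaped profile.** Chen, Pedrotti and Whalley [CPW26] study ULA in the subspace robust Wasserstein distance $\mathrm{SRW}\le W_2$, which controls means and low-dimensional marginals. For sub-Gaussian data they bound the number of steps, up to logarithms, by $\sqrt N/\varepsilon$ when $N\lesssim d$ and by $1/\varepsilon$ when $N\gtrsim d^2$. They also construct an example with $N=d$ that requires $\sqrt d/\varepsilon$ steps. This leaves open whether any method with the same access to the data is nearly dimension-free between the two extremes.

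**Existing guarantees and their limitations.**

- For general well-conditioned log-concave targets, $C_\eta d^\eta$ first-order queries suffice for every $\eta>0$, with unrestricted computation between queries [Ope26]. This was extended to log-Sobolev targets in [GYH+26]. These bounds are not polylogarithmic; see [ZS26] for the gap with the Gaussian case.
- For potentials (1), a third-order Langevin scheme needs about $d^{1/4}/\sqrt\varepsilon$ steps [MMW+21]. The method of [LSV18] is polylogarithmic, but it needs bounds on all derivatives of the losses and on $\max_i\sum_j|\langle a_i,a_j\rangle|$. The latter is of order $\sqrt d$ for normalized Gaussian data with $N\asymp d$.
- For strongly convex $V$, coordinate Gibbs sampling mixes in $\tilde O(\kappa d)$ updates [ALZ24]. This gives nearly linear total work when $A$ is stored explicitly and $\kappa$ is bounded; see also [CZ25]. However, the updates are sequential and use individual columns of $A$.
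- The parallel samplers of [ACV24] use polylogarithmically many rounds, but polynomially many gradients per round.
- Data augmentation reduces particular likelihoods to Gaussian computations [AC93, PSW13], with dimension-free contraction for well-conditioned probit regression [AZ25]. The split Gibbs sampler [VPD22] handles general losses, but controlling its bias costs powers of $d$ and $1/\varepsilon$.

### 1.1 Our contributions

**A flat complexity profile.** Our main result holds for all $N$ and $d$ and for every design.

**Theorem 1 (Informal).** *Suppose that $|u_i''|\le\bar\beta$ and that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$, as it does when $\nabla^2V\succeq\alpha I$. Let $\kappa=(\lambda+\bar\beta\|A\|^2)/\alpha$. Then accuracy $\varepsilon$ in total variation and in $\sqrt\alpha\,W_2$, hence also in $\sqrt\alpha\,\mathrm{SRW}$, is achieved with*

1. *$\tilde O(\kappa)$ products with $A$ and $A^\top$, and*
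2. *$\tilde O(\kappa(N+d))$ further scalar operations, in $\tilde O(\kappa)$ parallel rounds.*

*Here $\tilde O$ hides a fixed power of the logarithms of $N$, $d$, $\kappa$, $1/\varepsilon$ and the initial gradient.*

For the well-conditioned sub-Gaussian models with strongly convex losses in [CPW26], $\kappa=O(1)$ with high probability at every sample size. In their counterexample, $\kappa=O(\log d)$. Thus the peak of the profile drops from $\sqrt d/\varepsilon$ to a polylogarithm, in stronger metrics. We also obtain polylogarithmic complexity at all $N$ and $d$ for logistic regression with Gaussian design. This is the motivating example of [CPW26], which their large-sample theorem does not cover.

The algorithm uses the structure (1), so it is not a black-box gradient method. The power of the logarithm is large, and we have not optimized it. In total variation, at least one logarithm of $d$ is necessary (Remark 4.1).

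**Overview of proof techniques.** We first write $e^{-u_i}$, up to an exponentially small relative error, as a mixture of Gaussian functions. The associated Gibbs update is a Langevin-type step with a random preconditioner $\tau I+A^\top\mathrm{diag}(c)A$. Given the current point, the weights $c_i$ are independent and have polylogarithmic means. This yields a dimension-free contraction for the subproblems of the proximal sampler [LST21].

The difficulty is that the weights have tails of order $1/c$, so the largest is about $N$ and the linear system is badly conditioned. We prove that, for every $A$, the dual system is equivalent up to constants to a block-diagonal matrix with blocks of logarithmic size. The blocks arise from a subcritical merging process, and they can be found with few products.

**Conventions.** Constants denoted $C$, or implicit in $\lesssim$ and $O(\cdot)$, are absolute unless stated otherwise, and $\|\cdot\|$ is the operator norm. Throughout,

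$$\Lambda\ge\max\{\Lambda_0,\,4\log(N+d)\},$$

where $\Lambda_0$ is a large absolute constant.

We work in exact real arithmetic. Scalar operations include elementary functions, Gaussian and uniform draws, and evaluations of $u_i,u_i',u_i''$. An algorithm has *cost $T$* if it uses $O(T)$ products with $A$ or $A^\top$, together with $T(N+d)\Lambda^{O(1)}$ scalar operations in $T\Lambda^{O(1)}$ parallel rounds. A randomized subroutine that exceeds its budget is stopped and counted as failed, so all cost bounds are deterministic.

We write $\mathrm{LSI}(\alpha)$ for the inequality $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathbb E_\mu|\nabla\log(\mu/\pi)|^2$ for all $\mu$. We use three standard facts [BGL14]:

- $\alpha$-strong log-concavity implies $\mathrm{LSI}(\alpha)$.
- Multiplying the density by a function with $\sup/\inf\le2$ at worst halves $\alpha$.
- $\mathrm{LSI}(\alpha)$ implies the Poincaré inequality with constant $1/\alpha$, and Talagrand's inequality $W_2^2(\mu,\pi)\le\frac2\alpha\mathrm{KL}(\mu\|\pi)$.

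**Paper organization.** Section 2 constructs the reweighted step, and Section 3 solves its linear system. Section 4 contains the sampling theorems. Appendix A proves the four lemmas used in Section 3.

## 2 The randomly reweighted Langevin step

**Assumption 2.1.** The potential has the form (1), with $\lambda\ge0$, $u_i\in C^2(\mathbb R)$ and $|u_i''|\le\bar\beta$. A number $\beta\ge\lambda+\bar\beta\|A\|^2$ is given.

After rescaling the rows and the arguments of the losses, we may take $\bar\beta=1$. We do so except in Section 4.2.

**Lemma 2.1 (Gaussian mixture representation).** *Let $u\in C^2(\mathbb R)$ with $|u''|\le1$. There is a positive kernel $k(z,\omega)$ such that $-\log k(\cdot,\omega)$ is quadratic, with second derivative $c(\omega)\in[2,e^{2\Lambda}]$, and the following holds. Put*

$$f(z)=\int k(z,\omega)\,d\omega,\qquad p_z=\frac{k(z,\cdot)}{f(z)},\qquad g(z,\omega)=-\partial_z\log k(z,\omega).$$

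*Then, with $\Theta=C\Lambda^2$ and for all $z,z'\in\mathbb R$:*

1. *$|e^{u(z)}f(z)-1|\le10e^{-\Lambda}$;*
2. *$\mathbb E_{p_z}c\le\Theta$ and $\mathbb E_{p_z}(g-u'(z))^2\le\Theta$;*
3. *$\mathrm{KL}(p_z\|p_{z'})\le\Theta(z-z')^2$;*
4. *$p_z$ has a rejection sampler with acceptance probability at least $1/10$ and $O(1)$ operations per trial.*

*Proof.* Let $R^2=2\Lambda$ and $t_0=e^{-\Lambda}/R^2$, and let $\varphi_t$ be the $\mathcal N(0,t)$ density. For $v\in\mathbb R$ set

$$\psi_v(s)=u(v+s)-u(v)-u'(v)s.$$

Let $\phi_v$ be the $C^1$ function that equals $\psi_v$ on $[-R,R]$ and is affine on each side of this interval. Then $|\phi_v'|\le R$, $|\phi_v''|\le1$ almost everywhere, and $|\psi_v(s)-\phi_v(s)|\le s^2/2$. For $F=e^{-\phi_v}$ we have

$$F-\frac{F''}{4R^2}=q_vF,\qquad q_v=1-\frac{(\phi_v')^2-\phi_v''}{4R^2}\in\Big[\frac12,\frac54\Big].$$

The Green function of $1-\partial^2/(4R^2)$ is a Laplace density, which is a Gaussian scale mixture [AM74]:

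$$Re^{-2R|s|}=\int_0^\infty\varphi_t(s)\,2R^2e^{-2R^2t}\,dt.$$

Since $F$ and $F'$ grow at most like $e^{R|s|}$, two integrations by parts give

$$e^{-\phi_v(s)}=\int_0^\infty\!\!\int_{\mathbb R}\varphi_t(s-w)\,q_v(w)e^{-\phi_v(w)}\,2R^2e^{-2R^2t}\,dw\,dt. \tag{2}$$

For $\omega=(v,w,t)\in\mathbb R^2\times[t_0,\infty)$, define

$$k(z,\omega)=e^{-u(v)-u'(v)(z-v)}\,\varphi_{1/2}(z-v)\,\varphi_t(z-v-w)\,q_v(w)e^{-\phi_v(w)}\,2R^2e^{-2R^2t}.$$

This is Gaussian in $z$, with $c=2+1/t\in[2,e^{2\Lambda}]$.

Fix $z$ and substitute $v=z-s$ and $w=s+\sqrt t\,\xi$. The measure $e^{u(z)}k(z,\omega)\,d\omega$ becomes $e^{\psi_v(s)-\phi_v(s)}\mathbf 1_{t\ge t_0}\,\mathsf m$, where

$$\mathsf m=q_v(w)\,e^{\phi_v(s)-\phi_v(w)}\,\varphi_{1/2}(s)\,\varphi_1(\xi)\,2R^2e^{-2R^2t}\,ds\,d\xi\,dt.$$

By (2), $\mathsf m$ is a probability measure on $\mathbb R^2\times(0,\infty)$.

Let $\nu$ be the law of independent $s\sim\mathcal N(0,1)$, $\xi\sim\mathcal N(0,2)$ and $t$ exponential with rate $R^2$. Since

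$$\phi_v(s)-\phi_v(w)\le R\sqrt t\,|\xi|\le R^2t+\xi^2/4,$$

both measures above are at most $5\nu$. They agree outside $\{|s|>R\}\cup\{t<t_0\}$, which has $\nu$-measure at most $2e^{-\Lambda}$. This proves item 1. It also gives $p_z\le10\nu$, and item 4 with proposal $\nu$.

Next, $g=u'(v)+2s-\xi/\sqrt t$, so $|g-u'(z)|\le3|s|+|\xi|/\sqrt t$. Item 2 follows from $p_z\le10\nu$ and

$$\mathbb E_\nu[t^{-1}\mathbf 1_{t\ge t_0}]\le R^2(\Lambda+1).$$

Finally, $k(z+\Delta,\omega)=k(z,\omega)e^{-\Delta g-c\Delta^2/2}$. Here $c$ is bounded and $g$ has all exponential moments, so we may differentiate under the integral:

$$(\log f)'(z)=-\mathbb E_{p_z}g,\qquad(\log f)''(z)=\mathrm{Var}_{p_z}g-\mathbb E_{p_z}c\le\Theta.$$

Therefore

$$\mathrm{KL}(p_z\|p_{z+\Delta})=\log\frac{f(z+\Delta)}{f(z)}-\Delta(\log f)'(z)+\frac{\Delta^2}2\,\mathbb E_{p_z}c\le\Theta\Delta^2.\qquad\square$$

Apply the lemma to each $u_i$, obtaining $k_i$, $f_i$ and $p_{i,z}$. For $y\in\mathbb R^d$ and $0<h\le1/(2\beta)$, let

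$$V^y(x)=V(x)+\frac{|x-y|^2}{2h},\qquad \pi^y\propto e^{-V^y}.$$

Let $\tilde\pi^y$ be obtained from $\pi^y$ by replacing each $e^{-u_i}$ with $f_i$. By item 1, the ratio $\tilde\pi^y/\pi^y$ has $\sup/\inf\le2$, and

$$\mathrm{TV}(\tilde\pi^y,\pi^y)\lesssim Ne^{-\Lambda}. \tag{3}$$

The *reweighted step* from $x$ draws $\omega_i\sim p_{i,\langle a_i,x\rangle}$ independently, and computes the corresponding values $c_i$ and $g_i$. It then sets

$$\begin{gathered}
P=(\lambda+h^{-1})I+A^\top\mathrm{diag}(c)A,\qquad r=\lambda x+\frac{x-y}h+A^\top g,\\
x^+=x-P^{-1}r+P^{-1/2}\xi,\qquad\xi\sim\mathcal N(0,I_d).
\end{gathered}\tag{4}$$

Denote its Markov kernel by $\mathsf K$.

**Proposition 2.1.** *The kernel $\mathsf K$ preserves $\tilde\pi^y$. For every law $\mu$ with finite second moment,*

$$\frac1{8h}W_2^2(\mu\mathsf K,\tilde\pi^y)\le\mathrm{KL}(\mu\mathsf K\|\tilde\pi^y)\le\Theta\beta\,W_2^2(\mu,\tilde\pi^y).$$

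*Proof.* Consider the joint density proportional to

$$e^{-\lambda|x|^2/2-|x-y|^2/(2h)}\prod_ik_i(\langle a_i,x\rangle,\omega_i).$$

Its $x$-marginal is $\tilde\pi^y$. Given $\omega$, its negative logarithm is quadratic in $x$, with Hessian $P$ and with gradient $r$ at the current point. Hence (4) is its two-block Gibbs sampler, which proves invariance.

By data processing and item 3 of Lemma 2.1,

$$\mathrm{KL}(\mathsf K(x,\cdot)\|\mathsf K(x',\cdot))\le\Theta|A(x-x')|^2\le\Theta\beta|x-x'|^2.$$

Integrating against an optimal coupling of $\mu$ and $\tilde\pi^y$, and using joint convexity of KL, gives the second inequality.

The potential $V^y$ is $1/(2h)$-strongly convex, so $\tilde\pi^y$ satisfies $\mathrm{LSI}(1/(4h))$. Talagrand's inequality gives the first. $\square$

## 3 Least squares with independent heavy-tailed weights

To implement (4), we must invert $P$ while controlling only the means of the weights.

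**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $\|A\|\le1$. Let $c_1,\dots,c_N\in[e^{-2\Lambda},e^{2\Lambda}]$ be independent, with $\mathbb Ec_i\le\gamma_0\Lambda^{-7}$, and put $P=I+A^\top\mathrm{diag}(c)A$.*

*Given $c$, an algorithm of cost $\Lambda^{14}$ constructs a symmetric linear map $S$ that can be applied at cost $\Lambda$. With probability at least $1-Ce^{-\Lambda}$ over $c$ and the algorithm,*

$$P^{-1}\preceq S\preceq(1+e^{-\Lambda})P^{-1}.$$

We first set up the merging process. Fix

$$m=\lceil2\Lambda\rceil,\qquad L=3\Lambda^2,\qquad\delta=\frac1{100L},\qquad\eta=\frac{\delta^2}{10^4Lm},$$

and choose $\gamma_0$ so that $\bar c:=\gamma_0\Lambda^{-7}\le\eta/12$.

**Items.** Round $c_i$ up to a power of two, $\hat c_i=2^{\ell_i}$. An *item* is a pair $e=(i,\ell)$, where $\ell$ is one of the $O(\Lambda)$ possible levels. Give it the vector and the probability

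$$b_e=2^{\ell/2}a_i,\qquad p_e=\mathbb P(\ell_i=\ell\mid\ell_i\le\ell),$$

with $p_e=0$ if the conditioning event is null. Declare the items *open* independently with probabilities $p_e$. By a telescoping product, the highest open level at $i$ has the law of $\ell_i$. We may therefore assume that every item $(i,\ell_i)$ is open.

We have $\mathbb E\hat c_i\le2\bar c$. If $2^\ell\ge4\bar c$, Markov's inequality gives $p_{(i,\ell)}\le2\,\mathbb P(\ell_i=\ell)$. The remaining values of $2^\ell$ sum to at most $8\bar c$. Thus $\sum_\ell p_{(i,\ell)}2^\ell\le12\bar c$, and

$$\sum_ep_e\,b_eb_e^\top\preceq\eta I. \tag{5}$$

**Clusters.** For a set $T$ of items, let $B_T$ be the matrix with rows $b_e$, $e\in T$. Define

$$p_T=\prod_{e\in T}p_e,\qquad W_T=B_T^\top B_T,\qquad U_T=(I+B_TB_T^\top)^{-1/2}B_T,\qquad Q_T=U_T^\top U_T.$$

Then $Q_T\preceq I$, $Q_T\preceq W_T$ and $\mathrm{Tr}\,Q_T\le|T|$. Set

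$$\rho(T,T')=\|U_TU_{T'}^\top\|.$$

Recursively, a *cluster* is either a singleton or the union of two disjoint clusters $T,T'$ with $\rho(T,T')\ge\delta$. This notion is deterministic. A cluster is *open* if all its items are open. Let $\mathcal C$ be the family of clusters of size at most $m$.

**Lemma 3.1 (Clusters are small).** *We have $\sum_{T\in\mathcal C}p_TQ_T\preceq2\eta I$. With probability at least $1-e^{-\Lambda}$, every open cluster belongs to $\mathcal C$.*

Let $\Gamma$ be the symmetric block matrix indexed by $\mathcal C$, with blocks

$$\Gamma_{TT'}=U_TU_{T'}^\top\,\mathbf 1\{T\ne T',\ \rho(T,T')\le3\delta\}.$$

For $\mathcal F\subseteq\mathcal C$, let $\Gamma_{\mathcal F}$ be the corresponding principal submatrix. Call $\mathcal F$ *good* if

$$\Big\|\sum_{T\in\mathcal F}Q_T\Big\|\le2L\qquad\text{and}\qquad\|\Gamma_{\mathcal F}\|\le\frac12.$$

Subfamilies of good families are good. Let $\mathcal S\subseteq\mathcal C$ contain each $T$ independently with probability $p_T$.

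**Lemma 3.2 (Reduction to independent clusters).** *The probability that some family of pairwise disjoint open clusters in $\mathcal C$ is not good is at most the probability that $\mathcal S$ is not good.*

**Lemma 3.3 (Independent clusters).** *The family $\mathcal S$ is good with probability at least $1-25e^{-\Lambda}$.*

**Lemma 3.4 (Locating large entries).** *Let $G\in\mathbb R^{N\times N}$ and $0<\vartheta<1$. With $O(\Lambda^3/\vartheta^2)$ multiplications by $G$, and $O(N)$ parallel scalar operations for each, one can list $O(N\Lambda^2/\vartheta^2)$ index pairs. With probability at least $1-e^{-2\Lambda}$, the list contains every $(i,j)$ with $|G_{ij}|\ge\vartheta|G_{i\cdot}|>0$.*

The four lemmas are proved in Appendix A. Lemma 3.2 uses the variable-splitting proof of the van den Berg–Kesten inequality [BK85]. Lemma 3.3 adapts the decoupling arguments used for random paving [BT87, Tro08]. Lemma 3.4 is the bit-testing method from sparse recovery [GSTV07].

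*Proof of Theorem 2.* By Lemmas 3.1–3.3, outside an event of probability $Ce^{-\Lambda}$, all open clusters have size at most $m$ and every disjoint family of them is good. We assume this below.

Identify the index $i$ with the open item $(i,\ell_i)$. Let

$$B=\mathrm{diag}(\hat c)^{1/2}A,\qquad M=I+BB^\top.$$

Consider a partition $\mathcal F$ of $\{1,\dots,N\}$ into clusters, and let $D$ be the corresponding block-diagonal part of $M$. If $U$ stacks the matrices $U_T$, $T\in\mathcal F$, then $D^{-1/2}MD^{-1/2}=D^{-1}+UU^\top$. Since $\mathcal F$ is good,

$$M\preceq(1+2L)D. \tag{6}$$

If in addition $\rho(T,T')\le3\delta$ for all distinct blocks, then $D^{-1/2}MD^{-1/2}=I+\Gamma_{\mathcal F}$, and so

$$\tfrac12D\preceq M\preceq\tfrac32D. \tag{7}$$

We now find such a partition.

*Step 1: estimating small blocks.* Let $\Omega\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, with $n=\lceil C\Lambda^6\rceil$, and compute $A\Omega$. The map $\Omega^\top$ preserves squared norms on a fixed subspace of dimension at most $2m$ within a factor $1\pm\delta/3$, except with probability $\exp(Cm-n\delta^2/C)$ [Ver18].

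Take a union bound over the spans of at most $2m$ rows. With probability at least $1-e^{-\Lambda}$, every principal submatrix of

$$M'=I+B\Omega\Omega^\top B^\top$$

of size at most $2m$ is then within a factor $1\pm\delta/3$ of that of $M$, in the semidefinite order. Any such submatrix can be computed with $\Lambda^{O(1)}$ operations.

For disjoint blocks $T,T'$, the number $\rho(T,T')$ is the maximum of $|v^\top Mv'|$ over vectors supported in $T$ and $T'$ with unit $M$-norm. Let $\rho'$ be the same quantity for $M'$. For blocks of size at most $m$,

$$|\rho'-\rho|\le\frac{2\delta/3}{1-\delta/3}\le\delta.$$

Say that a pair of blocks *passes* if $\rho'\ge2\delta$. This is decided by a positive-definiteness test on a small matrix. A passing pair has $\rho\ge\delta$, and any other pair has $\rho\le3\delta$.

*Step 2: finding the passing pairs.* Given a partition into clusters, let $D'=EE^\top$ be the block-diagonal part of $M'$, with its blockwise Cholesky factorization. Put $G=E^{-1}ME^{-\top}$. Multiplying by $G$ takes two products, and $\|G\|\le6L$ by (6).

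If $\rho(T,T')\ge\delta$, then $\|G_{TT'}\|\ge\delta/2$. This block therefore has an entry of size at least $\delta/(2m)$. Apply Lemma 3.4 with $\vartheta=\delta/(12mL)\asymp\Lambda^{-5}$, and test the pairs of blocks met by the list. This finds all passing pairs at cost $\Lambda^{13}$.

*Step 3: merging.* Start from singletons. In each round, find all passing pairs using fresh randomness, choose a maximal matching among them, and merge the matched pairs. The matching takes $O(\Lambda)$ parallel phases, except with probability $e^{-2\Lambda}$ [Lub86]. Stop when no pair passes.

All blocks remain open clusters, so they have size at most $m$. By maximality, a pair that passes in round $j\ge2$ contains a block created in round $j-1$. By induction, blocks created in round $j$ have size at least $j+1$. The process therefore stops within $m$ rounds, at total cost $\Lambda^{14}$, and the final partition satisfies (7).

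*Step 4: solving.* Let $M_c=\mathrm{diag}(c)^{-1}+AA^\top$, so that $P^{-1}=I-A^\top M_c^{-1}A$. By (7) and Step 1, $\frac14D'\preceq M\preceq2D'$. Since $c_i\le\hat c_i\le2c_i$, the explicit block-diagonal matrix

$$D_c=4\,\mathrm{diag}(\hat c)^{-1/2}D'\,\mathrm{diag}(\hat c)^{-1/2}$$

satisfies $\frac1{16}D_c\preceq M_c\preceq D_c$. Set

$$Z=\sum_{j=0}^{J-1}(I-D_c^{-1}M_c)^jD_c^{-1},\qquad S=I-A^\top ZA.$$

Then $Z$ is symmetric and $0\preceq M_c^{-1}-Z\preceq(15/16)^JM_c^{-1}$. Hence $0\preceq S-P^{-1}\preceq(15/16)^JI$. As $\|P\|\le1+e^{2\Lambda}$, it suffices to take $J=\lceil C\Lambda\rceil$. $\square$

## 4 Main results for ridge-separable models

### 4.1 Arbitrary designs

**Theorem 3.** *Suppose that Assumption 2.1 holds and that $\pi$ satisfies $\mathrm{LSI}(\alpha)$ for a given $\alpha\le\beta$. For $0<\varepsilon<1$, set*

$$\kappa=\frac\beta\alpha,\qquad H=5\kappa d+\frac{|\nabla V(0)|^2}\alpha,\qquad\Lambda=C_0\log\frac{(N+d)H}\varepsilon,$$

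*where $C_0$ is a large absolute constant. There is an algorithm of cost $\kappa\Lambda^{25}$ whose output law $\hat\mu$ satisfies*

$$\mathrm{TV}(\hat\mu,\pi)\le\varepsilon,\qquad\sqrt\alpha\,W_2(\hat\mu,\pi)\le\varepsilon.$$

**Remark 4.1.** For a large constant $\kappa_0$, sampling $\mathcal N(0,Q^{-1})$ with $I\preceq Q\preceq\kappa_0I$ to a small constant error in total variation requires $\Omega(\log d)$ products with $Q$ [CDL+23]. These targets satisfy Assumption 2.1 with $N=2d$ and bounded $\kappa$, because

$$\tfrac12\langle x,Qx\rangle=\tfrac18|(Q+I)x|^2-\tfrac18|(Q-I)x|^2.$$

A product with this design or its transpose needs only one product with $Q$. So, at fixed large $\kappa$ and fixed small error in total variation, the worst-case number of products for $N\asymp d$ is $(\log d)^{\Theta(1)}$, provided $H$ is polynomial in $d$.

The outer loop is the proximal sampler [LST21]:

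$$y_k\sim\mathcal N(x_k,hI),\qquad x_{k+1}\sim\pi^{y_k}. \tag{8}$$

It preserves $\pi$. Under $\mathrm{LSI}(\alpha)$, the laws $\mu_k$ of $x_k$ satisfy [CCSW22, Theorem 3]

$$\mathrm{KL}(\mu_k\|\pi)\le(1+\alpha h)^{-2k}\,\mathrm{KL}(\mu_0\|\pi). \tag{9}$$

The next lemma implements its second half-step.

**Lemma 4.1.** *Under Assumption 2.1, let $h=\gamma_1/(\beta\Lambda^9)$ for a small absolute constant $\gamma_1>0$. For every $y$, one can sample $\pi^y$ at cost $\Lambda^{15}$, with total variation error at most $e^{-\Lambda/2}(1+\sqrt h\,|\nabla V(y)|)$.*

*Proof.* Run $n=\lceil\Lambda\rceil+1$ reweighted steps from $y$.

*Exact steps.* Let $X_j$ be the exact iterates, and put $D_y^2=d+h|\nabla V(y)|^2$. The Hessian of $V^y$ lies between $I/(2h)$ and $2I/h$. Its minimizer $x^*$ therefore satisfies

$$|x^*-y|\le2h|\nabla V(y)|,\qquad\mathbb E_{\pi^y}|X-x^*|^2\le2hd.$$

Since $\tilde\pi^y\le2\pi^y$, we get $W_2^2(\delta_y,\tilde\pi^y)\lesssim hD_y^2$. We have $8\Theta\beta h\le e^{-2}$, so Proposition 2.1 and Pinsker's inequality give

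$$\mathrm{TV}(\mathrm{law}(X_n),\tilde\pi^y)\lesssim e^{-\Lambda}D_y,\qquad\mathbb E|X_j-x^*|^2\lesssim hD_y^2\quad\text{for all }j. \tag{10}$$

The vector $r$ in (4) equals $\nabla V^y(x)+\sum_i(g_i-u_i'(\langle a_i,x\rangle))a_i$. By (10) and item 2 of Lemma 2.1, at every step

$$h\,\mathbb E|r|^2\lesssim D_y^2+h\beta\Theta N\lesssim D_y^2+N. \tag{11}$$

*Implemented steps.* Allow each rejection sampler $C\Lambda$ trials, so that all succeed with probability at least $1-e^{-\Lambda}$. Let $\tau=\lambda+1/h\in[1/h,2/h]$. Given the current point, the weights $\beta c_i/\tau$ are independent and lie in $[e^{-2\Lambda},e^{2\Lambda}]$. Their means are at most $\Theta\beta h\le\gamma_0\Lambda^{-7}$.

Apply Theorem 2 to $A/\sqrt\beta$ with these weights, and divide the resulting map by $\tau$. With probability at least $1-Ce^{-\Lambda}$, this gives $P^{-1}\preceq S\preceq(1+e^{-\Lambda})P^{-1}$. As in [PY10], use fresh standard Gaussian vectors $\xi_1,\xi_2$ to form

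$$\zeta=\sqrt\tau\,\xi_1+A^\top\mathrm{diag}(c)^{1/2}\xi_2\sim\mathcal N(0,P),$$

and return $x+S(\zeta-r)$.

Conditionally, this has law $\mathcal N(x-Sr,SPS)$, while the exact step has law $\mathcal N(x-P^{-1}r,P^{-1})$. Since $\|P^{1/2}SP^{1/2}-I\|\le e^{-\Lambda}$ and $P\succeq I/h$, the formula for the KL divergence between Gaussians bounds their total variation distance by $Ce^{-\Lambda}(\sqrt d+\sqrt h\,|r|)$.

Couple the two chains until they first differ, and sum the one-step errors along the exact chain. By (3), (10) and (11), the total error is at most $C\Lambda e^{-\Lambda}(N+D_y)$. The standing lower bound on $\Lambda$ gives the claim. $\square$

*Proof of Theorem 3.* Take $\mu_0=\mathcal N(0,I/(2\beta))$. Since $\nabla V$ is $\beta$-Lipschitz, the log-Sobolev inequality gives

$$\mathrm{KL}(\mu_0\|\pi)\le\frac1{2\alpha}\mathbb E_{\mu_0}|\nabla V(x)-2\beta x|^2\le H.$$

Run $n=\lceil\Lambda/(\alpha h)\rceil\lesssim\kappa\Lambda^{10}$ iterations of (8), using Lemma 4.1. The cost is $\kappa\Lambda^{25}$.

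For the exact chain, (9) gives $\mathrm{KL}(\mu_n\|\pi)\le He^{-\Lambda}$. It also gives $W_2^2(\mu_k,\pi)\le2H/\alpha$ for every $k\ge0$. Comparing with $\mu_0$, we see that $\pi$ and all the $\mu_k$ have second moment $O(H/\alpha)$. In particular, $\sqrt h\,\mathbb E|\nabla V(y_k)|\lesssim H$.

Summing the errors of Lemma 4.1 along the exact chain, the last implemented iterate is within

$$\sqrt H\,e^{-\Lambda/2}+CnHe^{-\Lambda/2}\le e^{-\Lambda/4}$$

of $\pi$ in total variation.

Output its projection onto the centered ball of radius $\varrho=e^{\Lambda/16}/\sqrt\alpha$. By the Poincaré inequality, $(\mathbb E_\pi|X|^4)^{1/2}\lesssim H/\alpha$. The projection moves a point $X$ by at most $|X|^2/\varrho$. A maximal coupling therefore gives

$$W_2(\hat\mu,\pi)\le2\varrho e^{-\Lambda/8}+\frac{CH}{\alpha\varrho}\lesssim\frac{He^{-\Lambda/16}}{\sqrt\alpha},\qquad\mathrm{TV}(\hat\mu,\pi)\lesssim He^{-\Lambda/8}. \tag{12}$$

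Both claims follow when $C_0$ is large. $\square$

### 4.2 Strongly convex losses

When the losses are strongly convex, sampling is as cheap as preconditioned least squares, however badly conditioned the design is.

**Corollary 4.1.** *Suppose that $0<\bar\alpha\le u_i''\le\bar\beta$. Let $Q=\lambda I+\bar\beta A^\top A$, and let $W\in\mathbb R^{d\times d}$ satisfy $\frac12I\preceq W^\top QW\preceq I$. Then $\pi$ can be sampled to total variation error $\varepsilon$ with $\tilde O(\bar\beta/\bar\alpha)$ products with $A$, $W$ and their transposes.*

*Proof.* The potential $V(W\cdot)$ has the form (1) with no separate quadratic term. Its design stacks $AW$ and $\sqrt{\lambda/\bar\beta}\,W$, with loss $\bar\beta t^2/2$ on the new rows. It satisfies Assumption 2.1 with $\beta=1$, and it is $\bar\alpha/(2\bar\beta)$-strongly convex. Apply Theorem 3 and multiply the output by $W$. $\square$

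**Remark 4.2.** Suppose that $\bar\beta/\bar\alpha$ is bounded, and that the spectrum of $Q$ lies in a known interval with endpoint ratio $\kappa_Q$. A Chebyshev approximation of $Q^{-1/2}$ provides $W$ as a polynomial of degree $\tilde O(\sqrt{\kappa_Q})$ in $Q$. Sampling then takes $\tilde O(\sqrt{\kappa_Q})$ products, as conjugate gradients does for ridge regression. Alternatively, a sparse subspace embedding [NN13] provides $W$ and gives total time $\tilde O(\mathrm{nnz}(A)+N+d^\omega)$, where $\omega$ is a matrix multiplication exponent.

### 4.3 Logistic and probit regression at every sample size

For logistic regression with $N\gg d$, the global ratio of smoothness to strong convexity grows like $N/d$. Localizing the outer chain removes this factor.

**Theorem 4.** *Let $u(t)=\log(1+e^{-t})$ or $u(t)=-\log\Phi(t)$, where $\Phi$ is the standard normal distribution function. Let $(a_i,\sigma_i)$ be independent, with $a_i\sim\mathcal N(0,I_d/d)$ and*

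$$\mathbb P(\sigma_i=\sigma\mid a_i)=e^{-u(\sigma\langle a_i,x^\circ\rangle)},\qquad\sigma=\pm1,\qquad|x^\circ|\le r_0\sqrt d.$$

*Take $\lambda=1$ and $u_i(t)=u(\sigma_it)$. With probability at least $1-Ce^{-(N+d)/C}$ over the data, accuracy $\varepsilon$ in total variation and in $\sqrt{1+N/d}\,W_2$ is achieved at cost $\log^{26}((N+d)/\varepsilon)$. The constants depend only on $r_0$.*

*Proof.* Both losses satisfy $0<u''\le1$, $u(0)=\log2$, $|u'(0)|\le1$ and $u(t)\ge\max\{-t,0\}/2$. With the stated probability we may take $\beta=C(1+N/d)$, and then $|\nabla V(0)|^2\le\beta N$. Use the parameters of Theorem 3 with $\alpha=1$, so that $\Lambda\asymp\log((N+d)/\varepsilon)$. The bound (12) is small enough to absorb the factor $\sqrt{1+N/d}$.

If $N\le C_1(d+\Lambda)$, then $\kappa\lesssim\Lambda$ and we are done. Assume the opposite, with $C_1$ large. We show that $O(\Lambda^{10})$ outer iterations suffice.

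For fixed unit vectors $\theta,\theta'$, each of the events

$$\Big\{\sigma_i\langle a_i,\theta\rangle\le-\tfrac1{2\sqrt d}\Big\},\qquad\Big\{|\langle a_i,\theta\rangle|\ge\tfrac1{2\sqrt d},\ |\langle a_i,\theta'\rangle|\le\tfrac2{\sqrt d}\Big\}$$

has probability bounded below. For the second event this is a Gaussian computation. For the first, take $\theta'$ parallel to $x^\circ$ in the second, and note that both labels then have probability at least $e^{-u(-2r_0)}$.

These classes of events have VC dimension $O(d)$. By the VC inequality [Ver18] and bounded differences, with probability at least $1-Ce^{-N/C}$, every such event occurs for at least $N/C$ indices. Consequently,

$$\sum_iu_i(\langle a_i,x\rangle)\ge\frac{N|x|}{C\sqrt d}\quad\text{for all }x.$$

Moreover, for each fixed $R$ there is $\alpha'\asymp N/d$ with $\nabla^2V\succeq\alpha'I$ on $\{|x|\le2R\sqrt d\}$.

Since $V(x)\le2N+\beta|x|^2$, the density of $\mu_0$ is at most $\beta^{d/2}e^{2N}e^{-V}$. The exact chain (8) preserves $\pi$, so the same bound holds for every $\mu_k$. For a large constant $R$, it follows that

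$$\mu_k\big(|x|>R\sqrt d\big)\le(C\beta)^{d/2}e^{2N-RN/C}\le e^{-N}.$$

Letting $k\to\infty$ gives the same bound for $\pi$.

Now let $V'=V+\alpha'(|x|-R\sqrt d)_+^2$ and $\pi'\propto e^{-V'}$. The potential $V'$ is globally $\alpha'$-strongly convex. As in Theorem 3, $\mathrm{KL}(\mu_0\|\pi')\lesssim H$.

On the ball of radius $R\sqrt d$, the densities of $\pi'$ and $(\pi')^y$ dominate those of $\pi$ and $\pi^y$. Hence $\mathrm{TV}(\pi,\pi')\le e^{-N}$, and the two proximal chains can be coupled to agree until the chain for $\pi$ leaves the ball. Applying (9) to $\pi'$ with $n=\lceil\Lambda/(\alpha'h)\rceil\lesssim\Lambda^{10}$ yields

$$\mathrm{TV}(\mu_n,\pi)\le C\sqrt H\,e^{-\Lambda/2}+(n+2)e^{-N}.$$

Since $N\ge\Lambda$, the rest of the proof of Theorem 3 applies unchanged. $\square$

## A Omitted proofs

*Proof of Lemma 3.1.* Let $J_n=\sum p_TW_T$, summed over clusters of size $n$, and let $j_n=\|J_n\|$. By (5), $j_1\le\eta$.

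A cluster of size $n\ge2$ is a disjoint union of clusters $T,T'$ with

$$\delta^2\le\mathrm{Tr}(Q_TQ_{T'})\le\min\{\mathrm{Tr}(Q_TW_{T'}),\ \mathrm{Tr}(Q_{T'}W_T)\}. \tag{13}$$

It contributes $p_Tp_{T'}(W_T+W_{T'})$ to $J_n$. Summing over all ordered pairs of clusters, and using $\mathrm{Tr}\,Q_T\le|T|$, we obtain

$$J_n\preceq\delta^{-2}\sum_{|T|+|T'|=n}p_Tp_{T'}\,\mathrm{Tr}(Q_TW_{T'})\,W_T\preceq\delta^{-2}\sum_{k=1}^{n-1}k\,j_{n-k}\,J_k.$$

By induction, $j_n\le\eta(n^2\eta/\delta^2)^{n-1}$. For $n\le2m$, this is at most $\eta e^{-(n-1)}$. Since $Q_T\preceq W_T$, the first claim follows.

By (13), every cluster of size at least two has $\mathrm{Tr}\,W_T\ge\delta^2$. So the expected number of open clusters with size in $(m,2m]$ is at most

$$d\,\delta^{-2}\sum_{m<n\le2m}j_n\le de^{-m}\le e^{-\Lambda}.$$

Any cluster of size greater than $m$ contains one with size in $(m,2m]$, as we see by repeatedly passing to the larger of its two parts. $\square$

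*Proof of Lemma 3.2.* Give each pair $(e,T)$, with $e\in T\in\mathcal C$, a bit that equals one with probability $p_e$. Call $T$ active if all its bits equal one. Let $\mathcal E$ be the event that some pairwise disjoint family of active clusters is not good.

Initially, all bits of a given item equal the indicator that the item is open. One item at a time, replace these identical bits by independent copies. We claim that $\mathbb P(\mathcal E)$ never decreases.

Fix an item $e$ and condition on the bits of all other items. A disjoint family has at most one member containing $e$. So there are three cases:

- $\mathcal E$ holds whatever the bits of $e$ are;
- $\mathcal E$ fails whatever they are;
- $\mathcal E$ holds exactly when at least one bit in a certain nonempty set of bits of $e$ equals one.

In the last case, the conditional probability is $p_e$ before the replacement and at least $p_e$ after it. This proves the claim.

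After all replacements, the active clusters have the law of $\mathcal S$. On $\mathcal E$, this family has a subfamily that is not good, so it is not good itself. $\square$

*Proof of Lemma 3.3.* We use the matrix Chernoff bound [Tro12] in the following form. For independent $n\times n$ matrices with $0\preceq X_j\preceq bI$,

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>2\Big\|\sum_j\mathbb EX_j\Big\|+bL\Big)\le ne^{-L}. \tag{14}$$

There are $O(N\Lambda)$ items, so $n_*=\sum_{T\in\mathcal C}|T|\le me^{m\Lambda}$. In particular, $(n_*+d)e^{-L}\le e^{-\Lambda}$. By Lemma 3.1 and (14), outside an event of probability $e^{-\Lambda}$,

$$\Big\|\sum_{T\in\mathcal S}Q_T\Big\|\le4\eta+L\le2L. \tag{15}$$

*Decoupling.* Split $\mathcal C$ uniformly at random into $\mathcal C_1$ and $\mathcal C_2$, and let $\mathcal S_j=\mathcal S\cap\mathcal C_j$. The diagonal blocks of $\Gamma$ vanish. Hence the submatrix $\Gamma_{\mathcal S_1,\mathcal S_2}$, padded with zeros, has average $\Gamma_{\mathcal S}/4$ over the splitting. Its norm never exceeds $\|\Gamma_{\mathcal S}\|$, so it is at least $\|\Gamma_{\mathcal S}\|/8$ with probability at least $1/8$. It therefore suffices to prove, for every fixed splitting, that

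$$\mathbb P\big(\|\Gamma_{\mathcal S_1,\mathcal S_2}\|>1/16\big)\le3e^{-\Lambda}. \tag{16}$$

*Individual columns.* For $T'\in\mathcal C_2$, let $X_{T'}=(\Gamma_{TT'})_{T\in\mathcal S_1}$ be the corresponding block column. The matrix

$$X_{T'}^\top X_{T'}=\sum_{T\in\mathcal S_1}\Gamma_{TT'}^\top\Gamma_{TT'}$$

has mean at most $2\eta I$, and its summands have norm at most $9\delta^2$. By (14) and a union bound, outside an event of probability $n_*e^{-L}$,

$$\|X_{T'}\|^2\le4\eta+9\delta^2L\le10\delta^2L\qquad\text{for all }T'\in\mathcal C_2. \tag{17}$$

*The sum of the columns.* Condition on a family $\mathcal S_1$ that satisfies (17) and the bound in (15). Let $U$ stack the matrices $U_T$, $T\in\mathcal S_1$, so that $\|U\|^2\le2L$. Write

$$X_{T'}=UU_{T'}^\top-Y_{T'},$$

where $Y_{T'}$ consists of the blocks of norm greater than $3\delta$. Since $\|UU_{T'}^\top\|_{\mathrm F}^2\le2Lm$, there are at most $\Delta=Lm/\delta^2$ such blocks.

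For a unit block vector $v=(v_T)$, the Cauchy–Schwarz inequality and Lemma 3.1 give

$$\sum_{T'}p_{T'}|Y_{T'}^\top v|^2\le\Delta\sum_{T\in\mathcal S_1}\sum_{T'}p_{T'}|U_{T'}U_T^\top v_T|^2\le2\eta\Delta.$$

Also $\sum_{T'}p_{T'}|U_{T'}U^\top v|^2\le4\eta L$. Thus $\sum_{T'}p_{T'}X_{T'}X_{T'}^\top\preceq12\eta\Delta I$.

The family $\mathcal S_2$ is independent of $\mathcal S_1$. By (14) and (17), outside an event of conditional probability $e^{-\Lambda}$,

$$\|\Gamma_{\mathcal S_1,\mathcal S_2}\|^2=\Big\|\sum_{T'\in\mathcal S_2}X_{T'}X_{T'}^\top\Big\|\le24\eta\Delta+10\delta^2L^2=0.0034<\frac1{256}.$$

This proves (16). Together with (15), the total failure probability is at most $(1+8\cdot3)e^{-\Lambda}$. $\square$

*Proof of Lemma 3.4.* Write the indices with $\ell=\lceil\log_2(N+1)\rceil$ binary digits, and let $p=\vartheta^2/(10\ell)$. Draw independent variables $\sigma_k$ that equal $\pm1$ with probability $p/2$ each, and $0$ otherwise.

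For each digit position and each digit value, multiply $G$ by the restriction of $\sigma$ to the indices with that value in that position. For each row $i$, form a candidate index by choosing, in every position, the value whose test has the larger absolute $i$-th coordinate.

Suppose that $|G_{ij}|\ge\vartheta|G_{i\cdot}|>0$. With probability $p$ we have $\sigma_j\ne0$. The contributions of the other indices to the $2\ell$ tests are independent of $\sigma_j$, and their expected sum of squares is at most

$$p\ell\,|G_{i\cdot}|^2\le G_{ij}^2/10.$$

By Markov's inequality, with probability at least $1/2$ they are all smaller than $|G_{ij}|/2$ in absolute value. When both events occur, the candidate is $j$.

Repeat the procedure $\lceil C\Lambda/p\rceil$ times independently, and take a union bound over the pairs $(i,j)$. $\square$
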